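\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{parskip}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\dd{{\rm d}}
\def\II{{\rm I}}

\begin{document}
\title{On the One-Step MLE-Process for a Hidden Ornstein-Uhlenbeck Process: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An ergodic Ornstein-Uhlenbeck process with an unknown parameter is observed in
white Gaussian noise. We give a short proof of Kutoyants' theorem that the
One-step MLE-process with learning interval $[0,T^\delta]$, $1/2<\delta<1$, is
consistent and asymptotically normal. We write the Kalman-Bucy filter as a
Laplace transform of the increments of the observations. This bounds its
derivatives for all parameter values at once, and the theorem reduces to one
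inequality for the empirical Fisher information.
\end{abstract}

\section{Introduction}

Let the observed process $X$ and the hidden process $Y$ satisfy
\begin{align}
\dd X_t&=aY_t\,\dd t+\sigma\,\dd W_t, & X_0&=0,\label{X}\\
\dd Y_t&=-fY_t\,\dd t+b\,\dd V_t, & Y_0&\sim{\cal N}(0,d^2),\label{Y}
\end{align}
where $ab\sigma\ne0$, $f>0$, and $Y_0$ and the Wiener processes $W,V$ are
independent. One of the coefficients $f,b,a$ is unknown and is to be estimated
from $(X_t,\,0\le t\le T)$ as $T\to\infty$. We call it $\vartheta$. Its true
value $\vartheta_0$ lies in $\Theta=(\alpha,\beta)$, where
$0<\alpha<\beta<\infty$. The main case is $\vartheta=f$, and it is assumed
everywhere except in Section 4.

The conditional mean $m(\vartheta,t)=\Ex_\vartheta(Y_t\,|\,X_s,\,s\le t)$ is
given by the Kalman-Bucy equations (\cite{LS}, Chapter 10)
\begin{align}
\dd m&=-\vartheta m\,\dd t+\frac{a\gamma}{\sigma^2}\left[\dd X_t-am\,\dd t\right],
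 & m(\vartheta,0)&=0,\label{KB}\\
\frac{\partial\gamma}{\partial t}&=-2\vartheta\gamma-\frac{a^2\gamma^2}{\sigma^2}+b^2,
 & \gamma(\vartheta,0)&=d^2.\label{Ric}
\end{align}
The maximum likelihood estimator (MLE) for this model is studied in \cite{KS91}
and \cite{Kut04}, and for a system with feedback from $X$ to $Y$ in \cite{GG26}.
Computing it requires solving \eqref{KB}-\eqref{Ric} for many values of
$\vartheta$. Kutoyants \cite{Kut19} proved that a single value is enough. He takes
a moment estimator from the interval $[0,T^\delta]$, applies Le Cam's one-step
correction \cite{LC56} with a variable upper limit of integration, and obtains
the limit law of the MLE. This construction was developed for fully observed
diffusions in \cite{Kut17} and for a hidden telegraph process in \cite{KhK18}.
The later work \cite{Kut23} extends it to two-dimensional parameters of
\eqref{X}-\eqref{Y} and to adaptive filtering.

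Our purpose is to simplify the proof of Theorem 1 of \cite{Kut19}. The difficulty
is that the filter depends on the whole past of $X$ and is evaluated at a random
parameter value. The argument in \cite{Kut19} uses stochastic equations and moment
bounds for two derivatives of the filter, and replaces the preliminary estimator
by $\vartheta_0$ term by term. It then applies the ergodic theorem and two central
limit theorems, one for stochastic integrals and one for ordinary integrals.

We keep the usual splitting of the error into a martingale and a drift, but treat
the two parts together. An integration by parts, formula \eqref{Lap} below, moves
all dependence on $\vartheta$ into a deterministic kernel. After that the single
inequality \eqref{key} gives both the variance of the martingale and the smallness
of the drift. The equation for the second derivative, the ergodic theorem and the
central limit theorem for ordinary integrals are no longer needed.

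Besides \eqref{KB}-\eqref{Ric}, we rely on two textbook results.
\begin{itemize}
\item {\it Innovation theorem} (\cite{LS}, Chapter 7). The process
$\bar W_t=\sigma^{-1}\big(X_t-a\int_0^tm(\vartheta_0,s)\,\dd s\big)$ is a Wiener
process with respect to the filtration of $X$.
\item {\it Central limit theorem for stochastic integrals} (\cite{Kut04},
Chapter 1). If the processes $h_T$ are progressively measurable and
$\int_0^Th_T(s)^2\dd s$ is finite and tends in probability to a constant $v$, then
$\int_0^Th_T(s)\,\dd\bar W_s\Longrightarrow{\cal N}(0,v)$.
\end{itemize}
The devices we use are classical. Defining a Wiener integral by parts goes back
to \cite{PWZ33}, and the same idea underlies robust filtering \cite{C78}.
Dominating the derivatives in the parameter is Cram\'er's method \cite{Cr46}. In
\cite{Kut17} such domination is a hypothesis on the drift. Here we observe that
the filter satisfies it for an elementary reason.

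Below, $\Ex$ and $O_P$ refer to the true value $\vartheta_0$, and a dot denotes
$\partial/\partial\vartheta$. Constants $C$ depend neither on time nor on the
parameter.

\section{Preliminary estimator.}

The following lemma will be used twice, for the preliminary estimator and for the
Fisher information.

\begin{lemma}\label{L1}
Let $\zeta_s$, $s\ge0$, be a continuous centered Gaussian process such that
\[
|\Ex\zeta_s\zeta_u|\le Ce^{-\alpha|s-u|},\qquad |\Ex\zeta_s^2-v|\le Ce^{-\alpha s}.
\]
Then $\Ex\big(t^{-1}\int_0^t\zeta_s^2\,\dd s-v\big)^2\le C/t$ for $t\ge1$. The same
holds for a sequence $\zeta_1,\zeta_2,\dots$, with a sum in place of the integral.
\end{lemma}
{\bf Proof.} The bias of the average is at most $C/t$. For centered jointly
Gaussian variables, ${\rm Cov}(\zeta_s^2,\zeta_u^2)=2(\Ex\zeta_s\zeta_u)^2$. So the
variance is at most $Ct^{-2}\int_0^t\!\int_0^te^{-2\alpha|s-u|}\dd s\,\dd u\le C/t$.
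The same bounds hold for sums. \hfill$\square$

Put $K=T^\delta\ge1$, $n=\lfloor K\rfloor$,
$\mathbb S_K=n^{-1}\sum_{k=1}^n(X_k-X_{k-1})^2$ and
\[
\Phi(\vartheta)=\sigma^2+\frac{a^2b^2}{2\vartheta}\int_0^1\!\!\int_0^1
e^{-\vartheta|s-u|}\,\dd s\,\dd u
=\sigma^2+\frac{a^2b^2}{\vartheta^3}\left[e^{-\vartheta}-1+\vartheta\right].
\]
The first expression shows that $\dot\Phi<0$ on $[\alpha,\beta]$, so $\Phi$ has a
Lipschitz inverse there. The preliminary estimator of \cite{Kut19} is the point
$\bar\vartheta_K\in[\alpha,\beta]$ at which $\Phi$ is nearest to $\mathbb S_K$.

\begin{proposition}\label{P1}
We have $\Ex(\bar\vartheta_K-\vartheta_0)^2\le C/K$.
\end{proposition}
{\bf Proof.} The solution of \eqref{Y} has covariance
\begin{equation}\label{cov}
\Ex Y_sY_u=\frac{b^2}{2\vartheta_0}e^{-\vartheta_0|s-u|}
+\Big(d^2-\frac{b^2}{2\vartheta_0}\Big)e^{-\vartheta_0(s+u)}.
\end{equation}
The increments $\zeta_k=X_k-X_{k-1}$ form a centered Gaussian sequence with
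\[
\Ex\zeta_j\zeta_k=a^2\int_{j-1}^j\int_{k-1}^k\Ex Y_sY_u\,\dd s\,\dd u
+\sigma^2{\bf 1}_{\{j=k\}}.
\]
Hence Lemma \ref{L1} applies with $v=\Phi(\vartheta_0)$. It remains to note that
$|\bar\vartheta_K-\vartheta_0|\le C|\mathbb S_K-\Phi(\vartheta_0)|$.
\hfill$\square$

\section{One-Step MLE-process. Case $\vartheta=f$.}

Let $r=r(\vartheta)=(\vartheta^2+a^2b^2/\sigma^2)^{1/2}$. As in Theorem 1 of
\cite{Kut19}, we take $d^2=\sigma^2(r-\vartheta)/a^2$, for which the solution of
\eqref{Ric} is constant. This assumption is removed in Section 5. In terms of
$M(\vartheta,t)=a\,m(\vartheta,t)/\sigma$, the filter equation and the innovation
theorem read
\begin{align}
\dd M(\vartheta,t)&=-rM(\vartheta,t)\,\dd t+(r-\vartheta)\,\sigma^{-1}\dd X_t,
\qquad M(\vartheta,0)=0,\label{M}\\
\sigma^{-1}\dd X_t&=M(\vartheta_0,t)\,\dd t+\dd\bar W_t.\label{inn}
\end{align}
The Fisher information is
\begin{equation}\label{I}
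\II(\vartheta)=\frac1{2\vartheta}-\frac{2\dot r}{r+\vartheta}+\frac{\dot r^2}{2r}
=\int_0^\infty\left(\dot re^{-ru}-e^{-\vartheta u}\right)^2\dd u.
\end{equation}
It is smooth on $[\alpha,\beta]$, and it is positive because $r\ne\vartheta$. For
$K<t\le T$, the One-step MLE-process of \cite{Kut19} is, in this notation,
\begin{equation}\label{est}
\vartheta_t^\star=\bar\vartheta_K+\frac1{t\,\II(\bar\vartheta_K)}
\int_K^t\dot M(\bar\vartheta_K,s)
\left[\sigma^{-1}\dd X_s-M(\bar\vartheta_K,s)\,\dd s\right].
\end{equation}

\begin{theorem}[Kutoyants \cite{Kut19}]\label{T1}
Let $\vartheta_0\in\Theta$, $\delta\in(1/2,1)$ and $\tau\in(0,1]$. Then, as
$T\to\infty$, we have $\vartheta^\star_{\tau T}\to\vartheta_0$ in probability and
\[
\sqrt{\tau T}\left(\vartheta^\star_{\tau T}-\vartheta_0\right)
\Longrightarrow{\cal N}\left(0,\II(\vartheta_0)^{-1}\right).
\]
\end{theorem}

{\bf Proof.} {\it Step 1: a bound for all $\vartheta$ at once.} Set $X_s=0$ for
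$s<0$. Solving \eqref{M} and integrating by parts, we get
\begin{equation}\label{Lap}
M(\vartheta,t)=\frac{r-\vartheta}{\sigma}\int_0^te^{-r(t-s)}\dd X_s
=\frac{r(r-\vartheta)}{\sigma}\int_0^\infty e^{-ru}\,(X_t-X_{t-u})\,\dd u.
\end{equation}
Since $r\ge r(\alpha)>\alpha$, the kernel $r(r-\vartheta)e^{-ru}$ and its first two
derivatives in $\vartheta$ are bounded by $Ce^{-\alpha u}$. So on every path we may
differentiate under the last integral, and for all $\vartheta\in[\alpha,\beta]$
\begin{equation}\label{env}
|\dot M(\vartheta,t)|+|\ddot M(\vartheta,t)|\le Z_t:=
C\int_0^\infty e^{-\alpha u}\,|X_t-X_{t-u}|\,\dd u.
\end{equation}
By \eqref{X} and \eqref{cov}, $\Ex(X_t-X_{t-u})^2\le C(1+u)^2$. The Cauchy-Schwarz
inequality then gives $\Ex Z_t^2\le C$.

{\it Step 2: the derivative at the true value.} Write $g_t=\dot M(\vartheta_0,t)$,
$r_0=r(\vartheta_0)$ and $\dot r_0=\dot r(\vartheta_0)$. Substituting \eqref{inn}
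into \eqref{M} shows that $M(\vartheta_0,t)=(r_0-\vartheta_0)\eta_t$, where
\[
\dd\eta_t=-\vartheta_0\eta_t\,\dd t+\dd\bar W_t,\qquad\eta_0=0.
\]
Differentiating the integral form of \eqref{M} at $\vartheta_0$ and then using
\eqref{inn}, we get
\[
\dd g_t=-r_0g_t\,\dd t-(r_0-\vartheta_0)\eta_t\,\dd t+(\dot r_0-1)\,\dd\bar W_t,
\qquad g_0=0.
\]
The sum of these equations is
$\dd(g_t+\eta_t)=-r_0(g_t+\eta_t)\,\dd t+\dot r_0\,\dd\bar W_t$. Hence
\[
g_t=\int_0^t\varphi(t-s)\,\dd\bar W_s,\qquad
\varphi(u)=\dot r_0e^{-r_0u}-e^{-\vartheta_0u}.
\]
Thus $\Ex g_sg_u=\int_0^{s\wedge u}\varphi(x)\varphi(x+|s-u|)\,\dd x$, where
$|\varphi(x)|\le Ce^{-\alpha x}$. By \eqref{I}, Lemma \ref{L1} applies with
$v=\II(\vartheta_0)$, and
\begin{equation}\label{lln}
\frac1t\int_0^tg_s^2\,\dd s=\II(\vartheta_0)+O_P(t^{-1/2}).
\end{equation}

{\it Step 3: the error.} Let $t=\tau T$, with $T$ so large that $t>K$. Write
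$\bar\vartheta=\bar\vartheta_K$ and define the empirical information
\[
J(x,y)=\frac1t\int_K^t\dot M(x,s)\,\dot M(y,s)\,\dd s.
\]
Insert \eqref{inn} and
$M(\bar\vartheta,s)-M(\vartheta_0,s)=\int_{\vartheta_0}^{\bar\vartheta}\dot M(y,s)\,\dd y$
into \eqref{est}. This gives the identity
\begin{equation}\label{err}
\II(\bar\vartheta)\sqrt t\,(\vartheta_t^\star-\vartheta_0)
=\frac1{\sqrt t}\int_K^t\dot M(\bar\vartheta,s)\,\dd\bar W_s
-\sqrt t\int_{\vartheta_0}^{\bar\vartheta}
\left[J(\bar\vartheta,y)-\II(\bar\vartheta)\right]\dd y.
\end{equation}
For $y$ in the closed interval between $\vartheta_0$ and $\bar\vartheta$, the bound
\eqref{env} yields
$|\dot M(\bar\vartheta,s)\dot M(y,s)-g_s^2|\le2|\bar\vartheta-\vartheta_0|Z_s^2$.
Since $\II$ is Lipschitz, the supremum over these $y$ satisfies
\begin{align}
\sup_y\left|J(\bar\vartheta,y)-\II(\bar\vartheta)\right|
&\le|\bar\vartheta-\vartheta_0|\Big(C+\frac2t\int_0^tZ_s^2\,\dd s\Big)
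+\frac1t\int_0^Kg_s^2\,\dd s\nonumber\\
&\qquad+\Big|\frac1t\int_0^tg_s^2\,\dd s-\II(\vartheta_0)\Big|
=O_P\Big(\frac1{\sqrt K}+\frac Kt\Big).\label{key}
\end{align}
The last equality follows from Proposition \ref{P1}, the bound
$\Ex g_s^2\le\Ex Z_s^2\le C$, and \eqref{lln}.

By \eqref{key} and Proposition \ref{P1}, the second term on the right of
\eqref{err} is
\[
O_P\Big(\frac{\sqrt t}{K}+\sqrt{\frac Kt}\,\Big)
=O_P\left(T^{\frac12-\delta}+T^{\frac{\delta-1}2}\right),
\]
which tends to zero because $1/2<\delta<1$.

The first term is an It\^o integral, since $\bar\vartheta$ is determined by the
observations up to time $K$. Its quadratic variation is
$J(\bar\vartheta,\bar\vartheta)$. We have $\II(\bar\vartheta)\to\II(\vartheta_0)$ in
probability, so by \eqref{key} also
$J(\bar\vartheta,\bar\vartheta)\to\II(\vartheta_0)$. The first term therefore
converges in law to ${\cal N}(0,\II(\vartheta_0))$. Dividing \eqref{err} by
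$\II(\bar\vartheta)$ gives the asymptotic normality, and consistency follows from
it. \hfill$\square$

\section{One-Step MLE-process. Cases $\vartheta=b$ and $\vartheta=a$.}

Now $f$ is known. We regard
\[
r=\Big(f^2+\frac{a^2b^2}{\sigma^2}\Big)^{1/2},\qquad
\Phi=\sigma^2+\frac{a^2b^2}{f^3}\left[e^{-f}-1+f\right],\qquad M=\frac{am}{\sigma}
\]
as functions of the unknown coefficient, and take $d^2=\sigma^2(r-f)/a^2$. In
particular, $\dot M=(m+\vartheta\dot m)/\sigma$ when $\vartheta=a$. Define
$\bar\vartheta_K$ as in Section 2, and $\vartheta_t^\star$ by \eqref{est} with
$\II(\vartheta)=\dot r^2/(2r)$. This information equals
$\vartheta^2a^4/(2\sigma^4r^3)$ for $\vartheta=b$ and $\vartheta^2b^4/(2\sigma^4r^3)$
for $\vartheta=a$, in agreement with \cite{Kut23}.

\begin{proposition}\label{P2}
The conclusions of Theorem \ref{T1} hold in both cases.
\end{proposition}
{\bf Proof.} Use $f$ instead of $\alpha$ in all exponential bounds. Formula
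\eqref{cov} holds with $f$ in place of $\vartheta_0$, and $\dot\Phi>0$, so the proof
of Proposition \ref{P1} carries over. Equation \eqref{M} holds with $r-f$ in place
of $r-\vartheta$, and $r\ge r(\alpha)>f$, so Step 1 carries over as well. In Step 2
we now get directly $\dd g_t=-r_0g_t\,\dd t+\dot r_0\,\dd\bar W_t$. Thus
$\varphi(u)=\dot r_0e^{-r_0u}$ and $\int_0^\infty\varphi(u)^2\dd u=\II(\vartheta_0)$.
Step 3 is unchanged. \hfill$\square$

\section{Discussion}

\begin{enumerate}
\item {\it Arbitrary initial variance.} It is remarked in \cite{Kut19}, without
proof, that the choice of $d^2$ does not affect the result. We verify this for
$\vartheta=f$. Fix any $d^2\ge0$, and let $M=am/\sigma$ in \eqref{est} be computed
from \eqref{KB}-\eqref{Ric}. Proposition \ref{P1}, equation \eqref{inn} and the
bound $\Ex Z_t^2\le C$ hold for any $d^2$. So Step 3 applies once \eqref{env} and
\eqref{lln} are checked.

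The function $p=\vartheta+a^2\gamma/\sigma^2$ solves $p'=r^2-p^2$. Hence $p=w'/w$,
where $w(t)=e^{rt}+\lambda e^{-rt}$ and $\lambda=(r-p(0))/(r+p(0))$. Here $\lambda$
is smooth in $\vartheta$, and $\max_{[\alpha,\beta]}|\lambda|<1$. Equation \eqref{KB}
becomes $\sigma\,\dd(wM)=(w'-\vartheta w)\,\dd X_t$, so
\[
\sigma M(\vartheta,t)=\int_0^t\kappa(t,s)\,\dd X_s
=\kappa(t,0)X_t+\int_0^t\partial_s\kappa(t,s)\,(X_t-X_s)\,\dd s,
\]
where
\[
\kappa(t,s)=\frac{(r-\vartheta)e^{-r(t-s)}-\lambda(r+\vartheta)e^{-r(t+s)}}
{1+\lambda e^{-2rt}}.
\]
The functions $\kappa$, $\partial_s\kappa$ and their first two derivatives in
$\vartheta$ are bounded by $Ce^{-\alpha(t-s)}$. This proves \eqref{env}, the term
$\kappa(t,0)X_t$ being covered by the range $u>t$ of the integral defining $Z_t$.

For \eqref{lln}, let $X^\circ$ be built from the same $W,V$ and an independent
initial value $Y_0^\circ$ with the variance used in Section 3. Put
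$\kappa^\circ=(r-\vartheta)e^{-r(t-s)}$ and
$g_t^\circ=\sigma^{-1}\int_0^t\dot\kappa^\circ\,\dd X_s^\circ$, with derivatives taken
at $\vartheta_0$. By Step 2, $g^\circ$ satisfies \eqref{lln}. Moreover,
\[
\sigma(g_t-g_t^\circ)=\int_0^t(\dot\kappa-\dot\kappa^\circ)\,\dd X_s
+a(Y_0-Y_0^\circ)\int_0^t\dot\kappa^\circ e^{-\vartheta_0s}\,\dd s.
\]
Since $|\dot\kappa-\dot\kappa^\circ|\le Ce^{-\alpha t}$ and
$|\dot\kappa^\circ|\le Ce^{-\alpha(t-s)}$, we get
$\Ex(g_t-g_t^\circ)^2\le C(1+t)^2e^{-2\alpha t}$. Both processes have bounded second
moments, so $\Ex\int_0^\infty|g_s^2-(g_s^\circ)^2|\,\dd s<\infty$. Hence $g$
satisfies \eqref{lln}, and Theorem \ref{T1} holds for every $d^2$.

\item {\it Random parameter values.} The moment bounds for $\ddot m(\vartheta,s)$
in \cite{Kut19} are stated for fixed $\vartheta$ and then used at a random
intermediate point. That step needs a bound with the supremum over $\vartheta$
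inside the expectation, which \eqref{env} provides.

\item {\it Variants of the estimator.} The proof works for any preliminary
estimator with values in $[\alpha,\beta]$ that is determined by $(X_s,\,s\le K)$
and has error $O_P(K^{-1/2})$. One may also replace $1/t$ in \eqref{est} by
$1/(t-K)$, as is done in \cite{Kut19} for $\vartheta=b$. At $t=\tau T$ this changes
the estimator by
\[
\frac K{t-K}\,(\vartheta_t^\star-\bar\vartheta_K)=O_P\big(\sqrt K/t\big)
=o_P(t^{-1/2}),
\]
so the limit law is the same.
\end{enumerate}

\end{document}
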